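\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Impossibility of Parallelizing Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karbasi and Larsen showed that a boosting algorithm with few rounds must make exponentially many calls to its weak learner. Known proofs separate well-spread queries from concentrated ones and need a different tail estimate for each kind. We give a self-contained proof with no such distinction and no concentration or anti-concentration bounds. They are replaced by one identity, which writes the target concept as a positive combination of a noisy copy of itself and uniformly random hypotheses. The same proof yields the sharper tradeoff of da Cunha, H{\o}gsgaard and Larsen.
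\end{abstract}

\section{Introduction}
Boosting algorithms such as AdaBoost~\cite{adaboost} build an accurate classifier by running an inaccurate learner on many weightings of the training data. Each weighting depends on the classifiers found before it, so the runs take place one after another. Karbasi and Larsen~\cite{KL} proved that removing most of this adaptivity has an exponential price. The purpose of this paper is to give a short and elementary proof of their theorem.

\paragraph{Weak to Strong Learning.}
We work in the model of~\cite{KL}. Let $c:\cX\to\{-1,1\}$ be an unknown concept, and write $\cL_Q(h)=\Pr_{x\sim Q}[h(x)\neq c(x)]$ for the error of a hypothesis $h:\cX\to\{-1,1\}$ under a distribution $Q$. Call $h$ \emph{valid} for $Q$ if $\cL_Q(h)\le 1/2-\gamma$, or equivalently if $\E_{x\sim Q}[h(x)c(x)]\ge 2\gamma$. A \emph{$\gamma$-weak learner} for $c$ with hypothesis set $\cH$ is an oracle $\cW$ that maps every distribution over $\cX$ to a member of $\cH$ that is valid for it.

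A \emph{weak-to-strong learner} $\cA$ receives a sample $S\sim\cD^m$ with its labels $c(S)$, queries $\cW$ with distributions over $S$, and outputs a hypothesis $\cA_{S,c(S),\cW}$. It may be randomized, it may evaluate the replies anywhere in $\cX$, and its output may have any form.

\paragraph{Parallel Complexity.}
The learner has \emph{parallel complexity} $(p,t)$, for integers $p,t\ge1$, if its queries come in $p$ rounds of at most $t$ each, and all queries of a round are chosen before any of them is answered. We prove the following form of the lower bound, without trying to optimize constants.

\begin{theorem}
\label{thm:main}
Let $d,m\ge1$ be integers, let $0<\gamma\le 1/10$, and let $\cA$ be a weak-to-strong learner with parallel complexity $(p,t)$. Then either $p\ge e^{d/200}$, or $t\ge\exp(e^{d/200})$, or there are a domain $\cX$, a distribution $\cD$, a concept $c$ and a $\gamma$-weak learner $\cW$ for $c$ with a hypothesis set of VC-dimension $d$, such that
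\[
\E_{S,\cA}\big[\cL_\cD(\cA_{S,c(S),\cW})\big]\ \ge\ \frac1{50}\exp\Big(-2000\,p\max\{\gamma^2,\ \ln(tp)\gamma^2/d\}\Big).
\]
\end{theorem}

This implies Theorem~1 of~\cite{KL}, which has $\gamma$ in place of the first $\gamma^2$ and allows the further alternative $t\ge\exp(\Omega(d/\gamma^2))$. The constant factor in front is left implicit in the statement there, but it appears in the proof. Some such factor is necessary, since guessing has error $1/2$ however small the exponent is.

The theorem also implies the later bound of da Cunha, H{\o}gsgaard and Larsen~\cite[Theorem~1.2]{CHL}. Suppose that the first two alternatives fail, that $m$ is large and that the expected error is at most $m^{-0.01}$. As $\ln p<d$, we get $p=\Omega(\gamma^{-2}\ln m)$ or $p\ln t=\Omega(d\gamma^{-2}\ln m)$.

\paragraph{Previous Proofs.}
Karbasi and Larsen~\cite{KL} introduced the framework that we use. The concept is random, and the weak learner returns the first valid entry of a list that has one group of hypotheses per round and ends with $c$. Each group mixes hypotheses that are correlated with $c$ and hypotheses that are uniformly random. Their correlated hypotheses reveal $c$ outside a shrinking chain of sets, and the error is bounded by an encoding argument. Lyu, Wu and Yang~\cite{LWY} used noisy copies of $c$ instead, an idea related to the lower bounds of Freund~\cite{freund} and of Long and Servedio~\cite{long}. This turns the prediction of an unseen label into guessing the bias of a coin. Da Cunha, H{\o}gsgaard and Larsen~\cite{CHL} sharpened that approach to a nearly tight tradeoff. Apart from the choice of parameters, our hard instance comes from~\cite{LWY,CHL}, which are the works closest to ours.

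The technical core of these proofs is to show that a group almost always contains a valid reply to a given query. They do so by cases. A well-spread query is answered by a correlated hypothesis, using a concentration inequality. A concentrated query is answered by a uniformly random hypothesis, using a lower bound on the tail of a weighted sum of random signs (in~\cite{KL}, the theorem of Montgomery-Smith~\cite{montgomery}). The boundary between the cases has to be tuned so that both estimates apply.

Our contribution is to remove this analysis. We never estimate the probability that a noisy copy fails, or that a uniformly random hypothesis succeeds. We only \emph{compare} the two, by the coupling in Lemma~\ref{lem:compare}, which treats all queries alike and which to our knowledge is new. The remaining steps are standard, and we prove them in full.

\section{The Lower Bound}
This section proves Theorem~\ref{thm:main}. We describe the hard instance, explain why it should work, and reduce the theorem to two lemmas, which we then prove in turn.

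\paragraph{Setup.}
Assume $p<e^{d/200}$ and $t<\exp(e^{d/200})$. Assume also $d\ge16$; smaller $d$ allows only two queries in total and is treated at the end of the section. Set
\[
K=2^{\lfloor d/4\rfloor},\qquad r=\lceil\log_K(2tp)\rceil,\qquad k=\min\{K,\lfloor 1/(5\gamma)\rfloor\},\qquad \theta=1/k .
\]
Then $k\ge2$. Since $K\ge 2^{d/5}$ and $\ln(tp)\le 2e^{d/200}$, we have
\begin{equation}
\label{eq:param}
r\le 2+8\ln(tp)/d\qquad\text{and}\qquad pr\le 3e^{d/100}\le K .
\end{equation}
Let $\cX$ have $\max\{2m,d\}$ points, and let $\cD$ be uniform on $\cX$.

\paragraph{The Hard Instance.}
Draw $c:\cX\to\{-1,1\}$ uniformly at random. Given $c$, we use two kinds of random hypotheses, each with independent values at different points:
\begin{itemize}
\item a \emph{noisy copy} $g$ has $\E[g(x)]=\theta c(x)$ for all $x$;
\item a \emph{decoy} $u$ has $\E[u(x)]=0$ for all $x$, so it is uniformly random and independent of $c$.
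\end{itemize}
A \emph{packet} consists of one noisy copy and $K^2$ decoys, and a \emph{group} consists of $r$ packets. We draw $p$ groups $\cH_1,\dots,\cH_p$, with all hypotheses independent given $c$. The weak learner $\cW$ answers a distribution with the first valid hypothesis in the list
\[
\cH_1,\ \cH_2,\ \dots,\ \cH_p,\ c .
\]
Since $c$ is always valid, $\cW$ is a $\gamma$-weak learner. By~\eqref{eq:param} the list has at most $K(K^2+1)+1\le K^4\le 2^d$ entries, so its VC-dimension is at most $d$. To make it exactly $d$, add unused hypotheses one at a time; each raises the VC-dimension by at most one, and $|\cX|\ge d$.

\paragraph{Fixing the Randomness.}
We prove the error bound in expectation over $(c,\cW)$, for every fixed sample $S$ and every fixed outcome of the coins of $\cA$. As $(c,\cW)$ is drawn independently of both, averaging then gives one pair $(c,\cW)$ for which the bound holds in expectation over $S$ and the coins. From now on $S$ is fixed and $\cA$ is deterministic.

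\paragraph{Intuition.}
If group $i$ can answer round $i$ for every $i$, then all that $\cA$ learns about an unseen label comes from $pr$ tosses of a coin with bias $\theta$. To see why a group can answer a query, let $q$ be the probability that a decoy is valid for it. If $q$ is not tiny, one of the many decoys works. If $q$ is tiny, a noisy copy works, because we will show that it fails with probability at most $(k+1)q$. The value of $q$ is never needed. The cap $k\le K$ ensures that there are enough decoys to pay for the factor $k+1$.

\paragraph{Proof of the Theorem.}
For $0\le i\le p$, let $E_i$ be the event that for each $j\le i$, every query of round $j$ has a valid hypothesis in $\cH_j$. Let $E=E_p$. We use the following observation.
\begin{itemize}
\item[$(*)$] The labels $c(S)$ and the groups $\cH_1,\dots,\cH_i$ determine whether $E_i$ occurs. When it does, they also determine all replies in the first $i$ rounds.
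\end{itemize}
This follows by induction on $i$. The labels and the earlier replies determine the queries of round $i$. These are supported on $S$, so validity can be tested using $c(S)$. Finally, if $\cH_i$ contains a valid hypothesis, then $\cW$ does not look beyond $\cH_i$.

Fix a point $x\notin S$. Let $n=pr$, and let $V\in\{-1,1\}^n$ list the values of the $n$ noisy copies at $x$. The first lemma says that $c(x)$ is hard to predict as long as $E$ is likely, and the second says that $E$ is likely.

\begin{lemma}
\label{lem:error}
$\displaystyle \Pr[\cA_{S,c(S),\cW}(x)\neq c(x)]\ \ge\ \tfrac14(1-\theta^2)^n\cdot\min_v\Pr[E\mid V=v]$.
\end{lemma}

\begin{lemma}
\label{lem:likely}
$\Pr[E\mid V=v]\ge1/2$ for every $v\in\{-1,1\}^n$.
\end{lemma}

At least half of the points of $\cX$ lie outside $S$, so the two lemmas give
\begin{equation}
\label{eq:final}
\E_{c,\cW}\big[\cL_\cD(\cA_{S,c(S),\cW})\big]\ \ge\ \tfrac1{16}(1-\theta^2)^{n}.
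\end{equation}
If $k=K$, then $(1-\theta^2)^n\ge 1-pr/K^2\ge1/2$. Otherwise $k\ge 1/(10\gamma)$, and $(1-\theta^2)^n\ge e^{-2\theta^2n}\ge e^{-200\gamma^2pr}$. Since $r\le10\max\{1,\ln(tp)/d\}$ by~\eqref{eq:param}, Theorem~\ref{thm:main} follows.

\paragraph{Unseen Labels Stay Hidden.}
Lemma~\ref{lem:error} is Le Cam's two-point argument; see for instance~\cite[Chapter~2]{tsybakov}.

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $Z$ consist of $c(S)$, all decoys, and the values of the noisy copies at the points other than $x$. Then $Z$ is independent of the pair $(c(x),V)$, whose distribution is
\[
P_b(v):=\Pr[c(x)=b,\ V=v]=\frac12\prod_{j=1}^n\frac{1+b\theta v_j}{2}.
\]
By $(*)$, the pair $(Z,V)$ determines whether $E$ occurs and, if it does, the prediction at $x$. This prediction is wrong for one of the two values of $c(x)$. The error probability is therefore at least
\[
\sum_{(z,v):\ E\text{ occurs}}\Pr[Z=z]\,\min_bP_b(v)\ =\ \sum_v\Pr[E\mid V=v]\,\min_bP_b(v).
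\]
For each of the $2^n$ vectors $v$ we have $P_1(v)P_{-1}(v)=4^{-n-1}(1-\theta^2)^n$. Cauchy--Schwarz now gives
\[
\tfrac14(1-\theta^2)^n=\Big(\sum_v\sqrt{P_1(v)P_{-1}(v)}\Big)^2\le\Big(\sum_v\min_bP_b(v)\Big)\Big(\sum_v\max_bP_b(v)\Big)\le\sum_v\min_bP_b(v).\qedhere
\]
\end{proof}

\paragraph{Each Group Answers Its Round.}
We come to the comparison that replaces the case analysis of earlier proofs.

\begin{lemma}
\label{lem:compare}
Fix $c$ and any distribution $Q$ over $\cX$. If a decoy is valid for $Q$ with probability $q$, then a noisy copy is invalid for $Q$ with probability at most $(k+1)q$.
\end{lemma}

\begin{proof}
Let $g$ be a noisy copy. Independently, give each point of $\cX$ its own uniformly random color in $\{0,\dots,k\}$. For each color $j$, define
\[
u_j(y)=\begin{cases}c(y)&\text{if $y$ has color $j$,}\\ -g(y)&\text{otherwise.}\end{cases}
\]
The values of $u_j$ at different points are independent, and $\E[u_j(y)]=\frac1{k+1}c(y)-\frac k{k+1}\cdot\frac{c(y)}k=0$. So each $u_j$ on its own is distributed as a decoy. Every point has exactly one color, which gives the identity
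\[
c\ =\ kg+u_0+u_1+\dots+u_k .
\]
Multiply by $c$ and average over $Q$. If none of $g,u_0,\dots,u_k$ were valid, we would obtain $1<(2k+1)\cdot2\gamma\le 5k\gamma\le1$. Hence whenever $g$ is invalid, some $u_j$ is valid. By a union bound, this has probability at most $(k+1)q$.
\end{proof}

The averaging step is the familiar fact that a vote with a large margin contains a weak hypothesis for every distribution~\cite{game}. The $u_j$ exist only in the analysis and are not part of the list.

\begin{proof}[Proof of Lemma~\ref{lem:likely}]
Fix $c$ and $Q$, and let $q$ be as in Lemma~\ref{lem:compare}. The probability that a packet has no valid hypothesis is at most
\[
(k+1)\,q\,(1-q)^{K^2}\ \le\ 2Kq\,e^{-K^2q}\ \le\ 1/K,
\]
where we used $k\le K$ and $se^{-s}\le1/2$. The $r$ packets of a group are independent, so
\begin{equation}
\label{eq:group}
\Pr[\cH_i\text{ has no valid hypothesis for }Q\mid c]\ \le\ \frac1{2tp}
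\end{equation}
by the choice of $r$.

Now condition on $V=v$ and on any outcome of $c,\cH_1,\dots,\cH_{i-1}$ for which $E_{i-1}$ occurs. By $(*)$, this fixes the queries of round $i$. Whether $\cH_i$ can answer them depends only on its values on $S$. Since $x\notin S$, these values have the same distribution as when we condition on $c$ alone. Thus~\eqref{eq:group} applies to each of the at most $t$ queries, and $\Pr[E_{i-1}\setminus E_i\mid V=v]\le1/(2p)$. Summing over $i=1,\dots,p$ proves the lemma.
\end{proof}

\paragraph{Small VC-Dimension.}
If $d\le15$, our assumptions force $p=1$ and $t\le2$. Let $\cH_1$ be a single noisy copy with $\theta=4/5$, so that the list has $2\le2^d$ entries. Under any $Q$ this copy has expected error $1/10$, and it is valid unless its error exceeds $2/5$. Markov's inequality therefore gives~\eqref{eq:group}. The rest of the derivation of~\eqref{eq:final} is unchanged, with $n=1$, and the expected error is at least $9/400\ge1/50$. This completes the proof of Theorem~\ref{thm:main} for all $d\ge1$.

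\section{Conclusion}
The lower bound for parallel boosting does not require any understanding of the shape of the queries. For every query, a noisy copy of the concept can fail only $O(1/\gamma)$ times as often as a uniformly random hypothesis succeeds. A union bound and Cauchy--Schwarz then give both the theorem of~\cite{KL} and the nearly tight tradeoff of~\cite{CHL}.

Like those two results, ours includes the alternative $t\ge\exp(\exp(\Omega(d)))$. Here it enters only through the requirement $pr\le K$. As noted in~\cite{CHL}, this term was not matched by any known algorithm, and it would be interesting to know whether it can be improved.

\end{document}
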